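# Worst-Case Convergence of Two-Sided Iterative Matrix Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi-Newton updates built from random two-sided samples $U^\top AV$ converge in mean square when the target $A$ is independent of the samples. This article determines how well one stream of Gaussian samples approximates all targets at once. Let $t$ be the ratio of sampled entries to unknown entries. For the three unaccelerated algorithms of Azzam, Ong and Struthers, with small samples of large matrices, the largest relative squared error tends to $1$ for $t\le1$ and to $te^{1-t}$ for $t>1$. Uniform convergence therefore starts as early as a dimension count allows. For symmetric targets it starts after half the entries needed by one-sided updates. The proof rests on a tail bound for products of random contractions which is asymptotically sharp and assumes only second moments.

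**Keywords:** Matrix approximation · Two-sided samples · Quasi-Newton · Products of random projections

## 1 Introduction and Motivation from Optimization

Quasi-Newton methods maintain an approximate Hessian and correct it as curvature information arrives. Azzam, Ong and Struthers [4] proposed corrections from small $s_1\times s_2$ samples $U^\top AV$ of an $m\times n$ target, with cost measured in sampled entries. Their basic algorithm multiplies the expected squared error by $1-s_1s_2/(mn)$ at each step. This is about $e^{-t}$ after $t\,mn$ entries, the same as for one-sided samples $AV$.

Such a rate describes a target which is independent of the samples, and optimization codes can easily lose this independence. A code that restarts from a fixed random seed applies its samples to Hessians at points which those samples helped to select. A code that stores expensive samples and uses them twice applies them to their own leftover error. Both need a bound that holds for every target simultaneously.

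The mean-square rate does not determine this bound. Reading uniformly random entries of $A$ has exactly the same rate as Gaussian $1\times1$ sampling, yet it leaves some entry unread until $t\approx\log(mn)$. This article shows that Gaussian two-sided samples pay no logarithm. Their worst-case relative squared error converges to

$$\phi(t)=\inf_{0<y<1}\frac{e^{-ty}}{1-y}=\begin{cases}1,&t\le1,\\ te^{1-t},&t>1.\end{cases}\tag{1}$$

Section 2 states the problem and discusses earlier work. Sections 3 and 4 describe the one-sided and two-sided algorithms. Section 5 proves the limit (1) and a finite-dimensional upper bound. Section 6 compares sample counts and treats stored samples and moving targets.

## 2 Fundamental Problem, Samples, and Terminology

Let $\mathcal H$ be the space of real $m\times n$ matrices, or of symmetric $n\times n$ matrices, with $n\ge2$. It carries the Frobenius inner product and has dimension $N$. Each algorithm below transforms its residual $R_k=B_k-A$ by independent, identically distributed linear contractions of $\mathcal H$:

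$$R_k=\Pi_kR_0,\qquad \Pi_k=\mathcal T_k\cdots\mathcal T_1 .$$

The problem is to find the worst-case error for a given stream of samples,

$$\sup_{A\ne B_0}\frac{\|B_k-A\|_F^2}{\|B_0-A\|_F^2}=\|\Pi_k\|^2 .$$

If a sample has $d$ distinct entries, put $\alpha=d/N$ and $t=k\alpha$. When $t<1$, some $X\ne0$ is annihilated by every sample. The targets $B_0\pm X$ are then indistinguishable, so no method has worst-case error below one.

The rates in [4,12,13] take the supremum over targets outside the expectation. So does the analysis of the symmetric $1\times1$ update, which goes back to Leventhal and Lewis [17]. Reuse of stored samples was proposed for that update in [20]. Summing a mean-square rate $\rho$ over an orthonormal basis gives $\mathbf E\|\Pi_k\|^2\le N\rho^k$. This is also what the bound of Huang, Niles-Weed, Tropp and Ward [14] for products of contractions gives, and it is vacuous until $t\approx\log N$.

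Much sharper results are available for *sums* of independent random matrices [5,8,9,21], including sums of tensor-product projectors [3]. The conditioning of a sum of projectors yields a contraction factor for the corresponding product [18], but the conversion loses logarithmic factors and misses the exponential decay in $t$.

The function $\phi$ is the value predicted by free probability. It can be computed from Voiculescu's $S$-transform [22], and the prefactor $et$ agrees with Kargin's asymptotics [16]. Precise results on the extreme singular values of products, such as [2,11], use unitary invariance on the whole space. Two-sided updates lack this invariance, and the number of factors here grows with the dimension. I know of no earlier determination of their worst-case error, even for $1\times1$ samples.

The upper bound below combines the barrier method [6], in its probabilistic form [9,19], with the Golden–Thompson argument of [1]. Proposition 3 is the step that joins them.

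For maps on $\mathcal H$, $\|\cdot\|$ is the operator norm, $\preceq$ is the semidefinite order, and $\operatorname{tr}=N^{-1}\operatorname{Tr}$. Eigenvalues $\lambda_i$ are listed in decreasing order. The letter $C$ denotes absolute constants. The matrices $U\in\mathbb R^{m\times s_1}$ and $V\in\mathbb R^{n\times s_2}$ are independent and standard Gaussian, and $P,Q$ are the orthogonal projectors onto their column spaces. The relative sample size is

$$\theta=\max(s_1/m,\ s_2/n)\le1 .$$

## 3 Randomized One-Sided Quasi-Newton Algorithms

With identity weights, the least-change updates from a sample $AV$ with $s$ columns [13] act on general and symmetric residuals by

$$R\mapsto R(I-Q),\qquad R\mapsto(I-Q)R(I-Q).\tag{2}$$

Both are governed by the $n\times n$ product $\pi_k=(I-Q_k)\cdots(I-Q_1)$. Their worst-case errors are $\|\pi_k\|^2$ and $\|\pi_k\|^4$, attained at rank-one residuals. In particular, the symmetric update makes no worst-case progress until $ks\ge n$. This costs $n^2$ entries, about twice the number of unknowns.

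## 4 Randomized Two-Sided Quasi-Newton Algorithms

The first three algorithms are those of [4] with identity weights. Unlike (2), they do not reduce to products acting on the rows or columns separately.

### 4.1 General Update

Algorithm NS samples $U^\top AV$ and has

$$\mathcal TR=R-PRQ,\qquad N=mn,\qquad d=s_1s_2 .$$

### 4.2 Symmetric Update

Algorithm SS1 samples $U^\top AU$, with $m=n$ and $s_1=s_2=s$, and has

$$\mathcal TR=R-PRP,\qquad N=\tfrac12n(n+1),\qquad d=\tfrac12s(s+1).$$

Here $d$ counts the distinct entries of the symmetric sample, whereas [4] counts $s^2$.

### 4.3 Multi-step Symmetric Update

Algorithm SS2, as given by the pseudocode in [4], uses $U^\top AV$ and then its transpose. With $\operatorname{sym}X=\frac12(X+X^\top)$,

$$R'=R-PRQ,\qquad \mathcal TR=\operatorname{sym}(R'-QR'P),\qquad N=\tfrac12n(n+1),\qquad d=s_1s_2 .$$

Expanding gives $\mathcal TR=R-PRQ-QRP+\frac12(QPRQP+PQRPQ)$. In all three algorithms, $\mathcal T$ is a self-adjoint contraction which fixes every residual whose sample vanishes.

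### 4.4 Replayed Samples

Any of these updates can be run repeatedly over a stored list of samples. Boxes record sampled entries, following [4].

> **Require:** $B\in\mathcal H$, an update from {NS, SS1, SS2}, $0<\gamma\le1$.
> 1. Draw and store $k=\lceil(1+\gamma)N/d\rceil$ samples … $\boxed{kd}$
> 2. **repeat**
> 3. &emsp;Update $B$ with each stored sample in turn, then reverse the list … $\boxed{0}$
> 4. **until** convergence
> 5. **return** $B$ … $\boxed{\boxed{kd}}$

**Algorithm 1:** Replayed Two-Sided Sampling

## 5 Convergence Analysis

The analysis uses one property of a step: the directions it corrects contain an unbiased estimate of any residual, with nearly isotropic second moment. For a contraction $\mathcal T$ write

$$F=(I-\mathcal T^\top\mathcal T)^{1/2},\qquad\text{so that}\qquad \|FX\|_F^2=\|X\|_F^2-\|\mathcal TX\|_F^2 .$$

**Definition 1.** *A random contraction $\mathcal T$ of an $N$-dimensional space $\mathcal H$ is $(d,\delta)$-spread if $\operatorname{rank}F\le d$ and the following holds with $\alpha=d/N$. For each unit $R\in\mathcal H$ there are a number $\beta\in[0,1]$ and a random $w\in\mathcal H$ such that $\xi=Fw$ satisfies*

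$$\mathbf E\,\xi=R,\qquad \mathbf E\|w\|_F^2\le\frac{\beta+\delta}{\alpha},\qquad \mathbf E\langle\xi,X\rangle^2\ge\frac\beta d\|X\|_F^2\quad\text{for all }X\in\mathcal H .$$

The property persists if $\delta$ is increased.

**Proposition 1.** *There is an absolute constant $C_0\ge2$ such that the steps of NS, SS1 and SS2 are $(d,C_0\theta)$-spread. The map $I-Q$ on $\mathbb R^n$, with $Q$ of rank $s$, is $(s,2s/n)$-spread.*

*Proof.* The rank condition holds because $\mathcal T$ fixes a subspace of codimension at most $d$.

For a homogeneous polynomial $p=\sum_\nu p_\nu x^\nu$, put $[p]^2=\sum_\nu\nu!\,p_\nu^2$. This is the squared norm of the top-degree part of its Hermite expansion, so $\mathbf E\,p(x)^2\ge[p]^2$ for standard Gaussian $x$. Bombieri's inequality [7] states that $[pq]\ge[p][q]$ for homogeneous $p,q$.

Let $u_a,v_b$ be the columns of $U,V$. Then $[u_a^\top Rv_b]^2=\|R\|_F^2$, and $[u_a^\top Ru_a]^2=2\|R\|_F^2$ for symmetric $R$. Distinct terms of

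$$\langle UU^\top RVV^\top,X\rangle=\sum_{a,b}(u_a^\top Rv_b)(u_a^\top Xv_b)$$

share no monomial. The same is true for $V=U$ and symmetric $R,X$, once the equal terms $(a,b)$ and $(b,a)$ are combined. In these two cases we obtain

$$\mathbf E\langle UU^\top RVV^\top,X\rangle^2\ge s_1s_2\|R\|_F^2\|X\|_F^2,\tag{3}$$

$$\mathbf E\langle UU^\top RUU^\top,X\rangle^2\ge 2s(s+1)\|R\|_F^2\|X\|_F^2 .\tag{4}$$

*NS.* Here $FX=PXQ$. Take $\beta=1$ and $w=\xi=\xi_0$, where $\xi_0=UU^\top RVV^\top/(s_1s_2)$. Then $\mathbf E\,\xi_0=R$, and (3) is the required lower bound. Since $\mathbf E(UU^\top)^2=s_1(m+s_1+1)I$,

$$\mathbf E\|\xi_0\|_F^2=\frac{(m+s_1+1)(n+s_2+1)}{s_1s_2}\le(1+8\theta)\frac{mn}{s_1s_2}.\tag{5}$$

For $I-Q$ and a unit vector $r$, the same argument applies to $w=\xi=VV^\top r/s$. Its second moment is $(n+s+1)/s$.

*SS1.* Here $FX=PXP$. Take

$$\tilde R=R-\frac{\operatorname{Tr}R}{n+s+1}I,\qquad w=\xi=\frac{UU^\top\tilde RUU^\top}{s(s+1)},\qquad\beta=\|\tilde R\|_F^2\le1 .$$

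Then $\mathbf E\,\xi=\tilde R+(s+1)^{-1}(\operatorname{Tr}\tilde R)I=R$, and (4) is the required lower bound.

Write $U=\hat UG^{1/2}$, where $G=U^\top U$ is independent of the orthonormal factor $\hat U$. With $M=\hat U^\top\tilde R\hat U$,

$$s^2(s+1)^2\|\xi\|_F^2=\operatorname{Tr}(G^2MG^2M)\le\operatorname{Tr}(G^4M^2).$$

The matrix $\mathbf E\,G^4$ is a multiple of $I$. One of its 105 Wick pairings contributes $n^4$, and each of the others contributes at most $n^3s$. The standard second moments of a uniformly random projector give

$$\mathbf E\|M\|_F^2=\frac{s(ns+n-2)\beta+s(n-s)(\operatorname{Tr}\tilde R)^2}{n(n-1)(n+2)}\le\frac{s(s+1)}{n^2}(\beta+2\theta),$$

where we used $(\operatorname{Tr}\tilde R)^2\le(s+1)^2/n$. Thus $\mathbf E\|w\|_F^2\le(1+104\theta)(\beta+2\theta)/\alpha\le(\beta+C\theta)/\alpha$.

*SS2.* Take $\beta=1$ and $\xi=\operatorname{sym}\xi_0$. Unbiasedness and the lower bound follow as for NS.

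Let $\chi\in[0,1]$ be the squared spectral norm of $PQ$. For symmetric $X$, the second correction $Q(X-PXQ)P$ has norm at least $(1-\chi)\|PXQ\|_F$. Both corrections are orthogonal projections, and symmetrization is a contraction. Hence

$$\|FX\|_F^2\ge\big(1+(1-\chi)^2\big)\|PXQ\|_F^2\ge\frac{\|PXQ\|_F^2}{\frac12+\chi}.$$

Since $\langle\xi,X\rangle=\langle\xi_0,PXQ\rangle$, we get $\langle\xi,X\rangle^2\le(\frac12+\chi)\|\xi_0\|_F^2\|FX\|_F^2$ for all $X\in\mathcal H$. Therefore $\xi=Fw$ with $\|w\|_F^2\le(\frac12+\chi)\|\xi_0\|_F^2$.

To bound $\chi$, let $\hat V$ be the orthonormal factor of $V$. The matrix $\hat V^\top U=\hat V^\top\hat UG^{1/2}$ is standard Gaussian of size $s_2\times s_1$. Also $\mathbf E\,G^{1/2}=\zeta I$ for a scalar $\zeta$. Hölder's inequality, with $\mathbf E\,G=nI$ and $\mathbf E\,G^2\preceq3n^2I$, gives $\zeta^2\ge n/3$. Jensen's inequality in $G$ now yields

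$$\zeta^4\,\mathbf E\chi^2\le\mathbf E\|\hat V^\top U\|^4\le C(s_1+s_2)^2,$$

so $\mathbf E\chi^2\le C\theta^2$.

Gaussian polynomials of degree four satisfy $\|p\|_{L^4}\le9\|p\|_{L^2}$ [15, Ch. 5]. Thus $(\mathbf E\|\xi_0\|_F^4)^{1/2}\le81\,\mathbf E\|\xi_0\|_F^2$. Cauchy–Schwarz and (5) give

$$\mathbf E\|w\|_F^2\le\big(\tfrac12+C\theta\big)\frac{n^2}{d}\le\frac{1+2C\theta}{\alpha}.\qquad\square$$

For a positive semidefinite map $Y$ on $\mathcal H$, define

$$\mathcal M_Y=F(I+FYF)^{-1}F,\qquad \ell(Y)=\frac{\alpha}{1+\operatorname{tr}Y+\delta(1+\|Y\|)} .$$

**Proposition 2.** *If $\mathcal T$ is $(d,\delta)$-spread and $Y,D\succeq0$ are deterministic, then*

$$\mathbf E\,\mathcal M_Y\succeq\ell(Y)\,I,\tag{6}$$

$$\Big|\mathbf E\operatorname{tr}(D\mathcal M_Y)-\frac{\alpha\operatorname{tr}D}{1+\operatorname{tr}Y}\Big|\le\alpha\delta(1+\|Y\|)\|D\|.\tag{7}$$

*Proof.* Fix a unit $R$, and take $\beta,w,\xi$ from Definition 1. The map $\mathbf E\,\xi\xi^\top-(\beta/d)I$ is positive semidefinite. Its trace is at most $\delta/\alpha$, because $\|\xi\|_F\le\|w\|_F$. Hence

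$$\mathbf E\langle\xi,Y\xi\rangle\le\frac{\beta\operatorname{tr}Y+\delta\|Y\|}{\alpha},\qquad\text{and so}\qquad\mathbf E\langle w,(I+FYF)w\rangle\le\frac1{\ell(Y)} .$$

By Cauchy–Schwarz,

$$1=\big(\mathbf E\langle w,FR\rangle\big)^2\le\mathbf E\langle w,(I+FYF)w\rangle\ \mathbf E\langle R,\mathcal M_YR\rangle ,$$

which proves (6).

The map $F(I+Y)F$ has rank at most $d$ and is dominated by $I+FYF$. Therefore $\operatorname{Tr}[\mathcal M_Y(I+Y)]\le d$. It follows that $\Delta=\mathbf E\,\mathcal M_Y-\ell(Y)I\succeq0$ satisfies

$$\operatorname{tr}\Delta\le\operatorname{tr}[\Delta(I+Y)]\le r:=\alpha-\ell(Y)(1+\operatorname{tr}Y)\le\alpha\delta(1+\|Y\|).$$

The expression inside the absolute value in (7) equals $\operatorname{tr}(D\Delta)-r\operatorname{tr}D/(1+\operatorname{tr}Y)$. This is a difference of two numbers in $[0,r\|D\|]$. $\square$

The usual barrier $(1-z)^{-1}$ would lead to maps $Y$ of uncontrolled norm, for which (6) is too weak. We replace it by the smoothed positive part familiar from complementarity problems [10]. For $\eta>0$ let

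$$f(z)=\tfrac12\Big(z-1+\sqrt{(z-1)^2+4\eta^2}\Big),\qquad g=f'/f .$$

The function $f$ is positive, increasing and convex, and it solves $f-\eta^2/f=z-1$. It is close to $\eta^2/(1-z)$ well below $1$, and it always exceeds $z-1$. Direct calculation gives

$$g=\frac{f}{f^2+\eta^2}\le\min\Big(\frac f{\eta^2},\frac1{2\eta}\Big),\qquad f'=fg\le\min\Big(1,\frac f{2\eta}\Big),\qquad 1+zg=g+2f' .\tag{8}$$

**Proposition 3.** *Let $Z$ and $L$ be $N\times N$ matrices with $Z$ symmetric, and put*

$$H=f'(Z)^{1/2}L\,\big(I+L^\top g(Z)L\big)^{-1}L^\top f'(Z)^{1/2}.$$

*Then $\lambda_i\big(f(Z-LL^\top)\big)\le\lambda_i\big(f(Z)-H\big)$ for $1\le i\le N$.*

*Proof.* Consider

$$J(Z)=\begin{bmatrix}Z-I&\eta I\\ \eta I&0\end{bmatrix}.$$

Each eigenvalue $z$ of $Z$ contributes the eigenvalues $f(z)>0$ and $-\eta^2/f(z)<0$. Their unit eigenvectors in the corresponding plane have first components $f'(z)^{1/2}$ and $(1-f'(z))^{1/2}$.

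Put $S=f(Z)$, $L_+=f'(Z)^{1/2}L$ and $L_-=(I-f'(Z))^{1/2}L$. After this orthogonal change of basis, the quadratic form of $J(Z-LL^\top)$ is

$$a^\top Sa-\eta^2b^\top S^{-1}b-\|L_+^\top a+L_-^\top b\|^2 .$$

Its maximum over $b$ is

$$a^\top Sa-a^\top L_+\big(I+\eta^{-2}L_-^\top SL_-\big)^{-1}L_+^\top a=a^\top(S-H)a,$$

because $\eta^{-2}f(1-f')=g$. In this basis, therefore, $J(Z-LL^\top)\preceq\operatorname{diag}(S-H,0)$.

The $N$ largest eigenvalues on the left are those of $f(Z-LL^\top)$, and they are positive. By Weyl's monotonicity theorem, the $N$ largest eigenvalues on the right dominate them. These are then positive too, so they are the eigenvalues of $S-H$. $\square$

**Theorem 1 (Upper Bound for Products).** *Let $\mathcal T_1,\mathcal T_2,\dots$ be independent and $(d,\delta)$-spread, with $\alpha\le\delta^2$. Fix $0<\varepsilon\le\frac16$ and $0<y<1$. With probability at least $1-3Ne^{-\varepsilon^3/\delta}$,*

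$$\|\Pi_k\|^2\le\frac{1+\varepsilon}{1-y}\,\big(1-(1-5\varepsilon)\alpha y\big)^k\qquad\text{for all }k\ge0 .$$

*Proof.* Assume $\delta\le\varepsilon^3$, since otherwise there is nothing to prove. Set

$$\eta=\delta/\varepsilon,\qquad c=\varepsilon/\eta\ge6,\qquad\kappa=(1-5\varepsilon)\alpha y\le\delta^2,$$

$$Z_k=(1-y)(1-\kappa)^{-k}\,\Pi_k\Pi_k^\top,\qquad S_k=f(Z_k).$$

The equation for $f$ gives $f(1-y)\le\min(\eta,\eta^2/y)$, which bounds $S_0$. Let $\tau$ be the first $k$ at which

$$\|Z_k\|>1+\varepsilon\qquad\text{or}\qquad\operatorname{tr}S_k>(1+\varepsilon)\eta^2/y .$$

It suffices to bound $\mathbf P(\tau<\infty)$. We will show that

$$\Phi_k=\operatorname{Tr}e^{cS_k},\qquad\Psi_k=\exp\Big(\frac cd\operatorname{Tr}S_k\Big)$$

are supermartingales when stopped at $\tau$.

*One step.* Condition on the first $k$ steps, write $\mathbf E_k$ for the conditional expectation, and suppose $k<\tau$. Put

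$$Z=Z_k/(1-\kappa),\qquad\Gamma=Zf'(Z),\qquad Y=Zg(Z)+c\Gamma .$$

Note that $0\preceq Z\preceq2I$. The map $Z_{k+1}=\mathcal T_{k+1}Z\mathcal T_{k+1}^\top$ has the same eigenvalues as $Z-LL^\top$, where $L=Z^{1/2}F$ and $F$ belongs to $\mathcal T_{k+1}$. Proposition 3 gives

$$\lambda_i(S_{k+1})\le\lambda_i\big(f(Z)-H\big),\qquad H=\Gamma^{1/2}\mathcal M_{Zg(Z)}\Gamma^{1/2}.\tag{9}$$

Here $H\succeq0$ has rank at most $d$. The Woodbury identity gives

$$H(I+cH)^{-1}=\Gamma^{1/2}\mathcal M_Y\Gamma^{1/2}.\tag{10}$$

We next bound $\ell(Y)$. Since $(\log f)'\le1/(2\eta)$ and $Z-Z_k=\kappa Z\preceq 2\kappa I$, we have $f(Z)\preceq e^{\kappa/\eta}S_k\preceq e^\varepsilon S_k$. By (8),

$$I+Y=g(Z)+(2I+cZ)f'(Z)\preceq g(Z)+3cf'(Z).$$

The bounds on $g$ and $f'$ in (8) now give

$$1+\operatorname{tr}Y\le\big(1+\tfrac32\varepsilon\big)\frac{\operatorname{tr}f(Z)}{\eta^2}\le\frac{e^{4\varepsilon}}y,\qquad \delta(1+\|Y\|)\le\frac\varepsilon2+3\varepsilon^2\le\varepsilon .$$

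Thus $\ell(Y)\ge e^{-5\varepsilon}\alpha y\ge\kappa$. By (6) and (10), and by convexity of $f$,

$$\mathbf E_k\big[H(I+cH)^{-1}\big]\succeq\kappa\Gamma,\qquad f(Z)-\kappa\Gamma\preceq f\big((1-\kappa)Z\big)=S_k .\tag{11}$$

*The first potential.* We have $e^{-cH}\preceq(I+cH)^{-1}=I-cH(I+cH)^{-1}$. Apply (9), the Golden–Thompson inequality, and (11):

$$\mathbf E_k\Phi_{k+1}\le\operatorname{Tr}\big[e^{cf(Z)}\,\mathbf E_ke^{-cH}\big]\le\operatorname{Tr}\big[e^{cf(Z)}(I-c\kappa\Gamma)\big]\le\operatorname{Tr}e^{c(f(Z)-\kappa\Gamma)}\le\Phi_k .$$

The last two inequalities involve only functions of $Z$.

*The second potential.* Let $h_1,\dots,h_d$ be the $d$ largest eigenvalues of $H$. By convexity,

$$e^{-(c/d)\operatorname{Tr}H}\le\frac1d\sum_{i=1}^de^{-ch_i}\le1-\frac cd\operatorname{Tr}\big[H(I+cH)^{-1}\big].$$

Hence (9) and (11) give

$$\mathbf E_k\Psi_{k+1}\le e^{(c/d)\operatorname{Tr}f(Z)}\Big(1-\frac{c\kappa}d\operatorname{Tr}\Gamma\Big)\le\Psi_k .$$

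*Stopping.* Initially $\Phi_0\le Ne^{c\eta}\le2N$. If $\tau<\infty$, then at least one of

$$\Phi_\tau>e^{c\varepsilon}=e^{\varepsilon^3/\delta},\qquad \Psi_\tau/\Psi_0>e^{c\varepsilon\eta^2/\alpha}=e^{\varepsilon\delta/\alpha}\ge e^{\varepsilon^3/\delta}$$

holds. The maximal inequality for nonnegative supermartingales gives $\mathbf P(\tau<\infty)\le(2N+1)e^{-\varepsilon^3/\delta}$. $\square$

**Theorem 2 (Lower Bound for Products).** *Consider a sequence of products of independent $(d,\delta)$-spread contractions with $\delta\to0$, $\alpha\to0$ and $k\alpha\to t<\infty$. For every $\gamma>0$,*

$$\mathbf P\big(\|\Pi_k\|^2\le\phi(t)-\gamma\big)\to0 .$$

*Proof.* In this proof let $Z_j=\Pi_j\Pi_j^\top$, whose spectrum lies in $[0,1]$, and put

$$\psi_j(x)=\operatorname{tr}\big[Z_j(xI-Z_j)^{-1}\big].$$

Fix $p>0$ so small that $1+1/p\ge2e^{t+1}$. Define

$$x_j=(1+1/p)\,e^{-j\alpha/(1+p)},\qquad a_j=\psi_j(x_j).$$

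Then $a_0=p$. Once $k\alpha\le t+1$, we also have $x_j\ge2$ and $a_j\in[0,1]$ for all $j\le k$. We show that $a_j$ stays near $p$.

Put $Y=Z_j(x_{j+1}I-Z_j)^{-1}$ and $D=Y+Y^2$, so that $0\preceq Y\preceq I$. The eigenvalues of $Z_{j+1}$ are those of $Z_j-Z_j^{1/2}F^2Z_j^{1/2}$. The Woodbury identity therefore gives

$$a_{j+1}=\operatorname{tr}Y-\operatorname{tr}(D\mathcal M_Y),\qquad0\le\operatorname{tr}(D\mathcal M_Y)\le2\alpha .$$

As a function of $\log x$, $\psi_j$ has derivative $-\operatorname{tr}D$ at $x_{j+1}$, and its second derivative lies in $[0,6]$ for $x\ge2$. Thus

$$\operatorname{tr}Y=a_j+\frac{\alpha\operatorname{tr}D}{1+p}+O(\alpha^2).$$

It follows that $|a_{j+1}-a_j|=O(\alpha)$. By (7),

$$\mathbf E_j[a_{j+1}-a_j]=\alpha\operatorname{tr}D\Big(\frac1{1+p}-\frac1{1+a_j}\Big)+O(\alpha\delta+\alpha^2).$$

Since $\operatorname{tr}D\le2$, we obtain

$$\mathbf E(a_{j+1}-p)^2\le(1+4\alpha)\,\mathbf E(a_j-p)^2+O(\alpha\delta+\alpha^2).$$

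There are at most $(t+1)/\alpha$ steps, so $\mathbf E(a_k-p)^2\to0$. The function $\psi_k$ is $1$-Lipschitz on $[2,\infty)$. Hence

$$\psi_k(h(p))\to p\quad\text{in probability},\qquad h(p)=(1+1/p)\,e^{-t/(1+p)} .\tag{12}$$

Every subsequence has a further subsequence on which (12) holds almost surely for all small rational $p$. On that event, let $\mu$ be any weak limit point of the empirical eigenvalue distributions of $Z_k$. Let $b$ be the maximum of its support, and put $\psi(x)=\int z(x-z)^{-1}\,d\mu(z)$.

Then $\psi(h(p))=p$ for all small rational $p$. In particular $\mu\ne\delta_0$, so $\psi$ is positive and real analytic on $(b,\infty)$. The identity $h(\psi(x))=x$ holds on a set with an accumulation point in this interval, and therefore holds throughout it.

Every $x>b$ is thus a value of $h$ on $(0,\infty)$. The substitution $y=1/(1+p)$ in (1) shows that $\inf h=\phi(t)$, so $b\ge\phi(t)$. This holds for every limit point. Hence $\liminf\|Z_k\|\ge\phi(t)$ almost surely along the further subsequence, which proves the claim. $\square$

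**Theorem 3 (Worst-Case Convergence of NS, SS1 and SS2).** *For each of the three algorithms, with $N$ and $d$ as in Sect. 4, the following hold.*

*(a) If $t=kd/N>1$ and $0<\varepsilon\le\frac16$, then with probability at least $1-3N\exp\big(-\varepsilon^3/(C_0\theta)\big)$,*

$$\|B_k-A\|_F^2\le e^{5\varepsilon t}\;te^{1-t}\,\|B_0-A\|_F^2\qquad\text{for all }A,B_0\in\mathcal H .$$

*(b) If $\theta\log N\to0$ and $kd/N\to t<\infty$, then*

$$\sup_{A\ne B_0}\frac{\|B_k-A\|_F^2}{\|B_0-A\|_F^2}\longrightarrow\phi(t)\quad\text{in probability}.$$

*Proof.* Proposition 1 applies with $\delta=C_0\theta$, and $\alpha\le2\theta^2\le\delta^2$ in all three cases. Theorem 1 with $y=1-1/t$ bounds $\|\Pi_k\|^2$ by

$$(1+\varepsilon)\,t\,e^{-(1-5\varepsilon)(t-1)}\le e^{5\varepsilon t}\phi(t).$$

This proves (a).

In (b), $\theta\to0$ and $N\to\infty$, and the lower bound is Theorem 2. For $t\le1$, the upper bound holds because $\Pi_k$ is a contraction. For $t>1$, use (a) with $\varepsilon=(2C_0\theta\log N)^{1/3}\to0$. The failure probability is $3/N$. $\square$

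*Remark 1.* For square matrices, (b) covers all sample sizes from $1$ to $o(n/\log n)$. For the choice $s=\lceil\sqrt n\,\rceil$ in [4], one may take $\varepsilon=O(n^{-1/6}\log^{1/3}n)$. The constants have not been optimized, and (a) is not numerically informative at the dimensions tested there.

*Remark 2.* The weighted algorithms of [4] are covered when $W_1^{1/2}U$ and $W_2^{1/2}V$ are standard Gaussian, with $W_1=W_2$ in the symmetric cases. The residual $W_1^{-1/2}(B_k-A)W_2^{-1/2}$ then follows the unweighted recursion, so Theorem 3 holds in the weighted Frobenius norm.

## 6 Sample Counts, Replay, and Moving Targets

The same theorems apply to the one-sided updates, which allows a comparison at equal cost.

**Corollary 1 (One-Sided Updates).** *Suppose $s\log^2n/n\to0$ and the number of sampled entries divided by $N$ tends to $t$. The worst-case error of the general update in (2) tends in probability to $\phi(t)$. That of the symmetric update tends to $\phi(t/2)^2$.*

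*Proof.* Apply Theorems 1 and 2 to $I-Q$ on $\mathbb R^n$, with $\delta=2\sqrt{s/n}$. They give $\|\pi_k\|^2\to\phi(\lim ks/n)$. The limit of $ks/n$ is $t$ in the general case and $t/2$ in the symmetric case. Now use Sect. 3. $\square$

For general matrices, the parity between one-sided and two-sided sampling observed in [4, Remark 4] therefore survives in the worst case. For symmetric matrices it fails in favor of two-sided sampling, since $\phi(t)<\phi(t/2)^2$ for every $t>1$. For $t\ge2$ the ratio of the two errors is $et/4$. For SS2 this comparison uses exactly the entry counts of [4].

The table evaluates these limits, with the fixed-target error of NS for reference.

| Entries per unknown, $t$ | 1 | 1.5 | 2 | 3 | 5 | 10 |
|---|---|---|---|---|---|---|
| Fixed target, $e^{-t}$ | 0.368 | 0.223 | 0.135 | 0.050 | 0.0067 | 0.000045 |
| Worst case, NS, SS1 and SS2 | 1 | 0.910 | 0.736 | 0.406 | 0.092 | 0.0012 |
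| Worst case, one-sided symmetric | 1 | 1 | 1 | 0.828 | 0.311 | 0.0084 |

**Corollary 2 (Convergence of Algorithm 1).** *Fix $0<\gamma\le1$ and let $\theta\log N\to0$. After $j$ sweeps, the worst-case error of Algorithm 1 is exactly $q^j$, where $q$ does not depend on $j$ and*

$$q\to(1+\gamma)e^{-\gamma}<e^{-\gamma^2/4}\quad\text{in probability}.$$

*Proof.* The steps are self-adjoint, so successive sweeps apply $\Pi_k$ and $\Pi_k^\top$ alternately. By the singular value decomposition, a product of $j$ such factors has norm $\|\Pi_k\|^j$. Apply Theorem 3(b) to $q=\|\Pi_k\|^2$. $\square$

About $(1+\gamma)N$ stored entries thus suffice for every target and every accuracy. With fresh samples, NS needs about $N\log(1/\mathrm{tol})$ entries to reach expected relative squared error $\mathrm{tol}$.

**Corollary 3 (Moving Targets).** *Run NS, SS1 or SS2 for $K$ steps, with step $k+1$ sampling the matrix $A_k$. With probability at least $1-3KN\exp\big(-1/(1000C_0\theta)\big)$, the following holds for all $\sigma\ge0$ and all sequences with $\|A_{k+1}-A_k\|_F\le\sigma$:*

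$$\|B_k-A_k\|_F\le\tfrac32e^{-\alpha k/8}\|B_0-A_0\|_F+14\,\sigma/\alpha\qquad(k\le K).$$

*The sequence may depend on all past and future samples.*

*Proof.* We may assume $\alpha\le1$, since the probability bound is otherwise trivial. Apply Theorem 1 with $y=\frac12$ and $\varepsilon=\frac1{10}$ from each of the $K$ starting times. It gives $\|\mathcal T_k\cdots\mathcal T_{j+1}\|\le\frac32e^{-\alpha(k-j)/8}$ for $j\le k\le K$. Unroll

$$B_{k+1}-A_{k+1}=\mathcal T_{k+1}(B_k-A_k)+(A_k-A_{k+1})$$

and use $\sum_{i\ge0}e^{-\alpha i/8}\le9/\alpha$. $\square$

## 7 Conclusions and Future Work

One stream of small Gaussian two-sided samples approximates every matrix at once. Uniform convergence begins when the sampled entries outnumber the unknowns, and the limiting worst-case error is then $te^{1-t}$. This justifies reusing samples. It also reveals an advantage of two-sided over one-sided sampling for symmetric matrices.

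Theorems 1 and 2 apply to any iteration satisfying Definition 1. For the two-sided algorithms, three questions remain open: whether $\theta\log N\to0$ can be relaxed to $\theta\to0$, what replaces $\phi$ when nontrivial weights are combined with standard Gaussian samples, and what the exact rate is when the stored list is replayed without reversal.

## References

1. Ahlswede, R., Winter, A.: Strong converse for identification via quantum channels. IEEE Trans. Inf. Theory **48**, 569–579 (2002)
2. Ahn, A.: Extremal singular values of random matrix products and Brownian motion on GL(N,C). Probab. Theory Relat. Fields **187** (2023)
3. Ambainis, A., Harrow, A.W., Hastings, M.B.: Random tensor theory: extending random matrix theory to mixtures of random product states. Commun. Math. Phys. **310**, 25–74 (2012)
4. Azzam, J., Ong, B.W., Struthers, A.A.: Randomized iterative methods for matrix approximation. In: LOD 2021, LNCS 13164, pp. 226–240. Springer (2022)
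5. Bandeira, A.S., Boedihardjo, M.T., van Handel, R.: Matrix concentration inequalities and free probability. Invent. Math. **234**, 419–487 (2023)
6. Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers. SIAM J. Comput. **41**, 1704–1721 (2012)
7. Beauzamy, B., Bombieri, E., Enflo, P., Montgomery, H.L.: Products of polynomials in many variables. J. Number Theory **36**, 219–245 (1990)
8. Brailovskaya, T., van Handel, R.: Universality and sharp matrix concentration inequalities. Geom. Funct. Anal. **34**, 1734–1838 (2024)
9. Chafaï, D., Tikhomirov, K.: On the convergence of the extremal eigenvalues of empirical covariance matrices with dependence. Probab. Theory Relat. Fields **170**, 847–889 (2018)
10. Chen, B., Harker, P.T.: A non-interior-point continuation method for linear complementarity problems. SIAM J. Matrix Anal. Appl. **14**, 1168–1190 (1993)
11. Collins, B., Male, C.: The strong asymptotic freeness of Haar and deterministic matrices. Ann. Sci. Éc. Norm. Supér. **47**, 147–163 (2014)
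12. Dereziński, M., Rebrova, E.: Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition. SIAM J. Math. Data Sci. **6**, 127–153 (2024)
13. Gower, R.M., Richtárik, P.: Randomized quasi-Newton updates are linearly convergent matrix inversion algorithms. SIAM J. Matrix Anal. Appl. **38**, 1380–1409 (2017)
14. Huang, D., Niles-Weed, J., Tropp, J.A., Ward, R.: Matrix concentration for products. Found. Comput. Math. **22**, 1767–1799 (2022)
15. Janson, S.: Gaussian Hilbert Spaces. Cambridge University Press (1997)
16. Kargin, V.: On asymptotic growth of the support of free multiplicative convolutions. Electron. Commun. Probab. **13**, 415–421 (2008)
17. Leventhal, D., Lewis, A.S.: Randomized Hessian estimation and directional search. Optimization **60**, 329–345 (2011)
18. Oswald, P., Zhou, W.: Convergence analysis for Kaczmarz-type methods in a Hilbert space framework. Linear Algebra Appl. **478**, 131–161 (2015)
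19. Srivastava, N., Vershynin, R.: Covariance estimation for distributions with 2+ε moments. Ann. Probab. **41**, 3081–3111 (2013)
20. Stich, S.U., Müller, C.L., Gärtner, B.: Variable metric random pursuit. Math. Program. **156**, 549–579 (2016)
21. Tropp, J.A.: Comparison theorems for the minimum eigenvalue of a random positive-semidefinite matrix. Commun. Am. Math. Soc. **6**, 844–895 (2026)
22. Voiculescu, D.: Multiplication of certain non-commuting random variables. J. Operator Theory **18**, 223–235 (1987)
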